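\documentclass[conference,a4paper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Optimal Computation Load in Heterogeneous Coded Elastic Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit coded elastic computing (CEC) on machines with known, unequal speeds, where each machine stores one block of a Maximum Distance Separable (MDS) code and enough machines are available to decode. Woolsey, Chen and Ji determined the real-valued computation loads that minimize the computation time. We prove their theorem in full, including existence and uniqueness, using one cancellation and one comparison: a feasible load vector that is at least as fast as the claimed optimum lies below it in every coordinate and has the same sum, so the two coincide. No compactness, perturbation or duality argument is needed. We then use the classical wrap-around rule, in place of their iterative filling algorithm, to realize these loads with at most as many row sets as available machines. An assignment of whole rows attains the real-valued optimum exactly when each optimal load is a whole number of rows.
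\end{abstract}

\section{Introduction}
\label{sec:intro}

Coding lets a distributed computation proceed when some machines are missing. In Coded Elastic Computing (CEC), due to Yang {\it et al.} \cite{yang}, a data matrix is cut into $L$ blocks and encoded with a Maximum Distance Separable (MDS) code, one coded block per machine. Machines may then come and go without any data being moved, provided that every row index is handled by $L$ of the machines present.

Woolsey, Chen and Ji \cite{wcj} asked how this work should be divided when speeds differ. Their main theorem \cite[Theorem~1]{wcj} solves the problem for real-valued loads. The fastest machines process all that they store, the others receive loads proportional to their speeds, and an explicit index separates the two groups. Their proof starts from an unknown minimizer, whose existence needs a separate argument. An $\epsilon$-perturbation shows that each machine either finishes last or is fully loaded. A second claim orders these two groups by speed, and a last step optimizes over the separating index. The journal version \cite{wcjjournal}, which allows unequal storage, also proceeds through two claims and an argument by contradiction. Essentially the same optimization problem arises in load distribution under memory limits, where it has been treated by a greedy algorithm and an induction \cite{tzovas}.

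To turn loads into an assignment of rows, \cite{wcj} relies on a filling algorithm from private information retrieval. The analysis of that algorithm consists of a feasibility criterion, a proof that each iteration preserves the criterion, and a bound on the number of iterations \cite[Theorem~2, Appendix~C and Theorem~3]{pir}.

In this paper, we prove the main theorem of \cite{wcj} without studying an unknown minimizer. The claimed solution gives every machine the largest load it can finish within the claimed time, and these loads add up to exactly the required total. Hence no other feasible loads can meet that deadline. This gives existence, optimality and uniqueness together, and it removes both claims and the optimization over the index. We also replace the filling algorithm by a direct construction, so that our proofs rely on no outside result.

Several ingredients are not ours. The cancellation that locates the separating index is observed in \cite{wcj}, after the proof, to justify a numerical search. Capped proportional allocations are familiar from water-filling and from survey sampling \cite{tille}, and the comparison we apply to them is elementary and may well be folklore. The assignment is McNaughton's wrap-around rule \cite{mcnaughton}, equivalently Madow's systematic sampling \cite{madow}. Narra {\it et al.} \cite[Algorithm~1]{narra} had already used such a cyclic layout for MDS-coded rows on machines of unequal speeds. Our contribution is the short, complete proof assembled from these ingredients.

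\paragraph*{Notation Convention}
We write $[n]=\{1,\ldots,n\}$. Vectors are in bold type, and $a[n]$ is the $n$-th entry of $\boldsymbol{a}$.

\section{Network Model and Problem Formulation}
\label{sec:model}

We use the model of \cite{wcj}. A matrix $\boldsymbol{X}$ with $q$ rows is cut into $L$ blocks of $Q=q/L$ rows each. Every machine holds one linear combination of these blocks, and any $L$ of the combinations are linearly independent. The task in time step $t$ is to compute $\boldsymbol{X}\boldsymbol{w}_t$ for a given vector $\boldsymbol{w}_t$. It can be decoded once, for every $i\in[Q]$, some $L$ machines have multiplied row $i$ of their coded blocks by $\boldsymbol{w}_t$.

Fix a time step in which $N_t\ge L$ machines are available. Number them so that their speeds satisfy
\begin{equation}
0<s[1]\le s[2]\le\cdots\le s[N_t],
\label{eq:order}
\end{equation}
and put $S_k=s[1]+\cdots+s[k]$.

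A \emph{computation assignment} consists of a partition of $[Q]$ into row sets $\mathcal{M}_1,\ldots,\mathcal{M}_F$, together with sets $\mathcal{P}_1,\ldots,\mathcal{P}_F\subseteq[N_t]$ of $L$ machines each. The machines in $\mathcal{P}_f$ process the rows in $\mathcal{M}_f$. The \emph{load vector} $\boldsymbol{\mu}$ and the \emph{computation time} $c(\boldsymbol{\mu})$ are
\begin{equation}
\mu[n]=\sum_{f:\,n\in\mathcal{P}_f}\frac{|\mathcal{M}_f|}{Q},
\qquad
c(\boldsymbol{\mu})=\max_{n\in[N_t]}\frac{\mu[n]}{s[n]}.
\label{eq:load}
\end{equation}
Let $c^*$ be the least computation time of any assignment. Section~\ref{sec:load} minimizes $c$ over real-valued loads, and Section~\ref{sec:assign} converts loads into assignments.

\section{An Example}
\label{sec:example}

The whole argument is visible in one of the instances of \cite{wcj}. Take $L=3$ and $\boldsymbol{s}=[2,2,3,4]$, and let $Q=7$.

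By time $\frac27$, machine $n$ can finish a load of at most $\frac27 s[n]$. Its load is also at most $1$, since it stores one block. The four loads are therefore bounded by
\[
\tfrac47,\quad \tfrac47,\quad \tfrac67,\quad 1 .
\]
These bounds add up to $3$, and the loads must also add up to $3$. So the only way to finish by time $\frac27$ is to meet all four bounds with equality, which takes time exactly $\frac27$.

To assign rows, write the row indices three times in succession and cut the list into pieces of lengths $4,4,6,7$:
\[
1\,2\,3\,4\;\big|\;5\,6\,7\,1\;\big|\;2\,3\,4\,5\,6\,7\;\big|\;1\,2\,3\,4\,5\,6\,7 .
\]
Machine $n$ takes the $n$-th piece. No piece is long enough to repeat an index, so every row goes to three different machines. The row sets are $\{1\}$, $\{2,3,4\}$ and $\{5,6,7\}$, with machine sets $\{1,2,4\}$, $\{1,3,4\}$ and $\{2,3,4\}$, respectively.

\section{Optimal Computation Load Vector}
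\label{sec:load}

\subsection{The Relaxed Problem and Its Solution}

In an assignment, each row is processed by $L$ machines and each machine processes at most $Q$ rows. Its load vector is therefore feasible for the following problem in real variables:
\begin{equation}
\begin{aligned}
\text{minimize}\quad & c(\boldsymbol{\mu})\\
\text{subject to}\quad & \mu[1]+\cdots+\mu[N_t]=L,\\
& 0\le\mu[n]\le1 \quad\text{for all } n\in[N_t].
\end{aligned}
\label{eq:relaxed}
\end{equation}
The next statement is \cite[Theorem~1]{wcj}, with the existence assertions made explicit and the case $N_t=L$ included.

\begin{theorem}
\label{th:load}
Let $N_t\ge L\ge1$ be integers, and let the speeds satisfy (\ref{eq:order}). There is an integer $k$ with $N_t-L+1\le k\le N_t$ and
\begin{equation}
\frac{1}{s[k+1]}<\frac{k+L-N_t}{S_k}\le\frac{1}{s[k]},
\label{eq:bounds}
\end{equation}
the left inequality being omitted if $k=N_t$. Let $k^*$ be the largest such integer, and let $\hat c^*=(k^*+L-N_t)/S_{k^*}$. Then
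\begin{equation}
\mu^*[n]=
\begin{cases}
\hat c^*s[n] & \text{if } n\le k^*,\\
1 & \text{if } n>k^*
\end{cases}
\label{eq:opt}
\end{equation}
is the unique optimal solution of (\ref{eq:relaxed}), and $c(\boldsymbol{\mu}^*)=\hat c^*$.
\end{theorem}

\begin{IEEEproof}
The right inequality of (\ref{eq:bounds}) says that
\begin{equation}
(k+L-N_t)\,s[k]\le S_k,
\label{eq:test}
\end{equation}
which holds for $k=N_t-L+1$. Take the largest $k\le N_t$ for which it holds. If $k<N_t$, then
\[
(k+1+L-N_t)\,s[k+1]>S_k+s[k+1],
\]
and subtracting $s[k+1]$ gives the left inequality of (\ref{eq:bounds}). So $k^*$ exists and equals this $k$.

By (\ref{eq:order}) and (\ref{eq:bounds}), $\mu^*[n]=\min(1,\hat c^*s[n])$ for all $n$. These entries are positive and sum to $\hat c^*S_{k^*}+N_t-k^*=L$. Thus $\boldsymbol{\mu}^*$ is feasible, and $c(\boldsymbol{\mu}^*)=\mu^*[1]/s[1]=\hat c^*$. If $\boldsymbol{\mu}$ is feasible and $c(\boldsymbol{\mu})\le\hat c^*$, then
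\[
\mu[n]\le\min(1,\hat c^*s[n])=\mu^*[n]\quad\text{for all } n.
\]
Both vectors sum to $L$, so $\boldsymbol{\mu}=\boldsymbol{\mu}^*$.
\end{IEEEproof}

\begin{remark}
The proof uses only arithmetic and comparisons. A standard water-filling treatment would instead solve $\sum_n\min(1,c\,s[n])=L$ for $c$ by the intermediate value theorem. To reach Theorem~\ref{th:load}, it would then have to recover an index from $c$, check its range, and show that no larger index satisfies (\ref{eq:bounds}). Starting from (\ref{eq:test}) makes these steps unnecessary.
\end{remark}

\begin{remark}
The same proof gives the extension to unequal storage \cite[Theorem~1]{wcjjournal}. There the upper bounds are $\mu[n]\le\sigma[n]$, where the $\sigma[n]$ are positive and sum to more than $L$, and the machines are numbered so that $\sigma[n]/s[n]$ is nonincreasing. Put $R_k=L-\sum_{n>k}\sigma[n]$, and replace (\ref{eq:test}) by $R_k s[k]\le\sigma[k]S_k$, which holds for $k=1$. Take the largest such $k\le N_t$ and set $\hat c^*=R_k/S_k$. If $k<N_t$, subtracting $\sigma[k+1]s[k+1]$ from both sides of the failed inequality at $k+1$ gives $\hat c^*>\sigma[k+1]/s[k+1]$. If $k=N_t$, then $\hat c^*=L/S_{N_t}>0$. The second paragraph of the proof now applies to $\mu^*[n]=\min(\sigma[n],\hat c^*s[n])$, whose entries sum to $R_k+\sum_{n>k}\sigma[n]=L$.
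\end{remark}

\subsection{Computation Load Examples}

Let $L=3$. For $\boldsymbol{s}=[2,2,3,4]$, inequality (\ref{eq:test}) fails at $k=4$, since $12>11$, and holds at $k=3$, since $6\le7$. Hence $k^*=3$ and $\hat c^*=\frac27$, the deadline used in Section~\ref{sec:example}. For $\boldsymbol{s}=[2,2,3,4,4]$, another instance of \cite{wcj}, it holds at $k=5$, since $12\le15$. Hence $\hat c^*=\frac15$ and $\boldsymbol{\mu}^*=\frac15[2,2,3,4,4]$.

\section{Optimal Computation Assignment}
\label{sec:assign}

We now realize any feasible load vector by the wrap-around rule \cite{mcnaughton,madow}. Algorithm~\ref{alg:wrap} lays the loads end to end along $[0,L)$ and reads positions modulo $1$. Its output $\alpha_f$ is the fraction of the rows given to the machines in $\mathcal{P}_f$.

\begin{algorithm}
\caption{Computation Assignment by Wrapping Around}
\label{alg:wrap}
\begin{algorithmic}[1]
\Require $\boldsymbol{\mu}$ feasible for (\ref{eq:relaxed})
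\State $A_0\gets0$, and $A_n\gets\mu[1]+\cdots+\mu[n]$ for $n\in[N_t]$
\State $I_n\gets[A_{n-1},A_n)$ for $n\in[N_t]$
\State Let $0=b_1<\cdots<b_F$ be the distinct fractional parts of $A_0,\ldots,A_{N_t-1}$, and let $b_{F+1}=1$
\For{$f\in[F]$}
\State $\alpha_f\gets b_{f+1}-b_f$
\State $\mathcal{P}_f\gets\{n: b_f+j\in I_n\text{ for some integer } j\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:assign}
For every $\boldsymbol{\mu}$ feasible for (\ref{eq:relaxed}), Algorithm~\ref{alg:wrap} returns $F\le N_t$ positive numbers $\alpha_f$ with sum $1$, and sets $\mathcal{P}_f$ of $L$ machines each, such that
\begin{equation}
\mu[n]=\sum_{f:\,n\in\mathcal{P}_f}\alpha_f\quad\text{for all } n\in[N_t].
\label{eq:fill}
\end{equation}
If every $Q\mu[n]$ is an integer, then the row sets $\mathcal{M}_f=\{Qb_f+1,\ldots,Qb_{f+1}\}$ and the sets $\mathcal{P}_f$ form a computation assignment with load vector $\boldsymbol{\mu}$.
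\end{theorem}

\begin{IEEEproof}
Line~3 gives $F\le N_t$, $\alpha_f>0$ and $\sum_f\alpha_f=1$. Cut $[0,L)$ into the cells $[b_f+j,\,b_{f+1}+j)$, where $f\in[F]$ and $j=0,\ldots,L-1$. Every $A_n$ is an endpoint of a cell, so each cell lies in exactly one $I_n$. Two cells with the same $f$ have left endpoints at least $1$ apart, while each $I_n$ is half-open and has length at most $1$. Hence the $L$ cells with a given $f$ lie in $L$ different intervals, that is, $|\mathcal{P}_f|=L$. It also follows that $I_n$ consists of one cell of length $\alpha_f$ for each $f$ with $n\in\mathcal{P}_f$, which is (\ref{eq:fill}). If every $Q\mu[n]$ is an integer, so is every $Qb_f$, and the sets $\mathcal{M}_f$ partition $[Q]$ with $|\mathcal{M}_f|=Q\alpha_f$.
\end{IEEEproof}

\begin{corollary}
\label{cor:exact}
In the model of Section~\ref{sec:model}, $c^*\ge\hat c^*$, with equality if and only if every $Q\mu^*[n]$ is an integer. In that case, Algorithm~\ref{alg:wrap} applied to $\boldsymbol{\mu}^*$ gives an optimal assignment with at most $N_t$ row sets.
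\end{corollary}

\begin{IEEEproof}
The load vector of an assignment is feasible for (\ref{eq:relaxed}), and its entries are multiples of $1/Q$. By Theorem~\ref{th:load}, its time is at least $\hat c^*$, with equality only if it equals $\boldsymbol{\mu}^*$. Theorem~\ref{th:assign} gives the converse.
\end{IEEEproof}

The integrality condition loses nothing relative to \cite{wcj}. The algorithm there ends by forming row sets of sizes $Q\alpha_f$, and if these are integers, then so is every $Q\mu^*[n]$.

\begin{remark}
Without the integrality condition, Theorem~\ref{th:assign} can be combined with the classical idea of marginal allocation (see \cite{jacobsen}). Attach the number $j/(Qs[n])$ to each pair $(n,j)\in[N_t]\times[Q]$. Then $c^*$ is the $q$-th smallest of these numbers, counted with multiplicity. Indeed, an assignment that gives $d[n]$ rows to machine $n$ selects the $q$ pairs with $j\le d[n]$, and its time is the largest selected number. Conversely, select $q$ pairs with the smallest numbers. The numbers increase strictly with $j$, so the pairs selected for machine $n$ are those with $j\le d[n]$, for some integer $0\le d[n]\le Q$. Theorem~\ref{th:assign} realizes the loads $d[n]/Q$ with at most $N_t$ row sets.
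\end{remark}

\subsection{Example Using Algorithm~\ref{alg:wrap}}

Take $L=3$, $Q=5$ and $\boldsymbol{\mu}^*=\frac15[2,2,3,4,4]$. The partial sums $A_0,\ldots,A_5$ are $0,\frac25,\frac45,\frac75,\frac{11}5,3$. They have four distinct fractional parts, and the resulting assignment is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{c|cccc}
$f$ & $b_f$ & $\alpha_f$ & $\mathcal{M}_f$ & $\mathcal{P}_f$\\ \hline
$1$ & $0$ & $1/5$ & $\{1\}$ & $\{1,3,4\}$\\
$2$ & $1/5$ & $1/5$ & $\{2\}$ & $\{1,3,5\}$\\
$3$ & $2/5$ & $2/5$ & $\{3,4\}$ & $\{2,4,5\}$\\
$4$ & $4/5$ & $1/5$ & $\{5\}$ & $\{3,4,5\}$
\end{tabular}
\end{center}
The five machines receive $2,2,3,4,4$ rows, respectively, and all finish at time $\frac15$.

\section{Conclusion}
\label{sec:conclusion}

We have reproved the theorem of Woolsey, Chen and Ji on optimal real-valued loads in heterogeneous CEC. One cancellation locates the separating index, and one coordinatewise comparison shows that the resulting vector is the unique optimum. The classical wrap-around rule then realizes this vector with at most $N_t$ machine sets: in fractions of the rows always, and in whole rows whenever that is possible.

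\end{document}
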